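# Calibrating additive ODE systems on a whole box from one noisy trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential equations are fitted to data in order to predict what a system does in states that were not observed. Existing nonparametric guarantees for one trajectory control the error only along that trajectory, require it to fill the state space, or assume identifiability. We prove that for almost every additive system, one trajectory of fixed finite length determines the vector field on a full-dimensional box, with Lipschitz stability in $L^2$. The only condition on the trajectory is that it crosses each level of each coordinate often enough, at varied positions and speeds. The result holds for all initial conditions at once. It implies that a two-stage ReLU network estimator recovers the field on the whole box with squared error $n^{-2\beta/(2\beta+2\nu+1)}$, where $\beta$ is the smoothness and $\nu$ the order of the system. This one-dimensional rate is locally minimax optimal. The regulatory graph is recovered as well, without an eigenvalue or irrepresentability assumption.

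## 1 Introduction

Ordinary differential equations (ODEs) are often calibrated from a single time course, because an epidemic or a developmental process cannot be rerun from many initial states. The fitted model is then used to say which variables regulate which, and how the system would evolve from another state. Both uses need the vector field away from the observed curve.

Consider the system
$$x^{(\nu)}(t)=f_0(x(t)),\qquad 0\le t\le T,\tag{1}$$
where $x(t)\in\mathbb R^d$, $\nu\ge1$, and $T$ is fixed. The data are
$$y_{ji}=x_j(t_{ji})+\epsilon_{ji},\qquad i=1,\dots,n_j,\quad j=1,\dots,d,\tag{2}$$
with independent errors $\epsilon_{ji}\sim N(0,\sigma_j^2)$, $\sigma_j>0$. The sampling times may differ between coordinates. For each $j$ they divide $[0,T]$ into intervals of length $\asymp1/n$. The initial state is unknown.

Li, Wang, Liu, Yang and Shang (2021) smooth such data and then fit a ReLU network to the estimated derivatives. They assume that $f_0$ is built from low-dimensional modules, and they stress that their target is $f_0$ as a function of the state. Their theorem, however, bounds the error only along the observed curve, and their variable selection method has no guarantee.

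If a module is an unrestricted function of two coordinates, recovery on a box is impossible, since a bump supported off the curve leaves the data unchanged. The question is therefore about univariate modules. We study the additive systems
$$f_{0,j}(x)=\sum_{k\in S_j}f_{0,jk}(x_k),\qquad j=1,\dots,d,\tag{3}$$
which form the standard nonparametric model for network reconstruction. For these, stable recovery on a box $B$ amounts to the inequality
$$\int_B g(x)^2\,dx\le C\int_0^T g(x(t))^2\,\mathbb 1\{x(t)\in B\}\,dt\qquad\text{for all } g(x)=\sum_k g_k(x_k).\tag{4}$$
The left side is an integral over a solid box and the right side an integral over one curve. The $g_k$ are arbitrary square integrable functions.

We prove (4) for almost every system and every trajectory that sweeps $B$ sufficiently often. "Almost every" refers to an arbitrarily small random change of the self-regulation terms, which leaves all interactions untouched. No law of large numbers is available, because the curve is fixed while the frequencies of the $g_k$ are unbounded. Nor are the passes through $B$ independent: they all solve the same equation, and the initial state may depend on that equation in any way.

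Section 2 reviews related work. Section 3 presents the estimator and the theorems, and Section 4 concludes. Proofs are in the appendices.

**Terminologies and Notation:** The *state* is $(x,x',\dots,x^{(\nu-1)})$. We write $B=\prod_kB_k$ for a product of nondegenerate compact intervals, and $B_S=\prod_{k\in S}B_k$. The Hölder and $L^2$-Sobolev spaces are $C^\beta$ and $H^\alpha$. The essential norm $\|\cdot\|_{\rm ess}$ of an operator is its distance from the compact operators. A *cell* of level $m$ is a dyadic interval $I=[u_I,u_I+2^{-m})$. The cells of one level fall into three *classes* according to $2^mu_I \bmod 3$.

## 2 Related Work

Two-stage estimation goes back to Varah (1982). The additive model (3) was developed by Henderson and Michailidis (2014), Wu et al. (2014) and Chen, Shojaie and Witten (2017). Dai and Li (2022) added pairwise interactions. The obstacle in this literature is *concurvity*, an exact or approximate additive relation among the coordinates (Buja, Hastie and Tibshirani, 1989). Chen et al. exclude it by hypothesis, in their Assumptions 4 and 5, and can then let $d$ grow with $n$. We keep $d$ fixed and prove that concurvity is absent.

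In regression, Stone (1985) proved the analogue of (4) when the design has a density bounded above and below. Breiman and Friedman (1985) worked instead with compactness of the conditional expectation operators between coordinates. Both conditions fail on a finite smooth curve.

For general smooth first-order systems, Schötz (2024) and Schötz and Siebel (2024) obtain the squared error $n^{-2\beta/(2\beta+2+d)}$ from trajectories that cover the domain more and more finely. Henneuse (2025) uses many random initial values. Generic identifiability is known for finitely parametrized analytic models (Sontag, 2002; Boullé et al., 2026), and Shumaylov et al. (2025) relate uniqueness in continuous and analytic classes to chaos. To our knowledge, (4) has not been established for finite trajectories of generic systems.

For two coordinates, (4) is a spectral gap for finitely many monotone maps of an interval. Bourgain and Yehudayoff (2013) proved such a gap for specially chosen Möbius maps. DeWitt and Dolgopyat (2025) study spectral gaps for volume preserving diffeomorphisms. Here the maps are dictated by the ODE.

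Our proof borrows several ideas. The reduction to frequency bands follows Bourgain and Yehudayoff. The moment method is that of Füredi and Komlós (1981), and the combination of random signs with local sparsity comes from Bilu and Linial (2006). Separating well-spaced points from clustered ones across scales is in the spirit of Kaloshin and Hunt (2007). Our notion of genericity is that of smoothed analysis (Spielman and Teng, 2004).

## 3 Methodology and Main Theorem

### 3.1 Stage 1: Smoothing

Put $\varsigma_n=n^{-\beta/(2\beta+2\nu+1)}$. Divide $[0,T]$ into equal bins of width $w\asymp n^{-1/(2\beta+2\nu+1)}$. On each bin, fit a polynomial of degree $\lceil\beta\rceil+\nu-1$ to each coordinate by least squares. Call the result $\widehat x$ and its piecewise derivative $\widehat x^{(\nu)}$.

A $C^\beta$ field has $C^{\beta+\nu}$ solutions, so $\widehat x^{(\nu)}$ has bias $O(w^\beta)$ and variance $O(n^{-1}w^{-2\nu-1})$. Hence
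$$\mathbb E\int_0^T\big(|\widehat x-x|^2+|\widehat x^{(\nu)}-x^{(\nu)}|^2\big)\,dt\lesssim\varsigma_n^2.\tag{5}$$
Any other smoother satisfying (5) may be used.

### 3.2 Stage 2: ReLU Network Estimator

**Definition 1.** The class $\mathcal A(s,\beta,C_0)$ consists of the fields of the form (3) with all $|S_j|\le s$ and all modules of $C^\beta(\mathbb R)$ norm at most $C_0$.

Let $\mathcal F_n$ be the set of functions $\sum_{k\in S}g_k(x_k)$ with $|S|\le s$. Here each $g_k$ is continuous and piecewise linear with knots in $n^{-1}\mathbb Z$, is constant on each side of $[-n,n]$, and satisfies $|g_k|,|g_k'|\le C_0$. These functions are ReLU networks with one hidden layer. The estimator is
$$\widehat f_j\in\operatorname*{argmin}_{g\in\mathcal F_n}\int_0^T\big\{\widehat x_j^{(\nu)}(t)-g(\widehat x(t))\big\}^2dt.\tag{6}$$

We now define "almost every". Fix an integer $q\ge2$ and put $r=q+\frac12$. Fix a smooth function $\varphi$ that is supported in $(-1,2)$, equals one on $[0,1]$, and has integral zero.

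**Definition 2.** Let $F:\mathbb R^d\to\mathbb R^d$ be any smooth field that is bounded together with each of its derivatives. Set $f_{0,k}(x)=F_k(x)+\Psi_k(x_k)$, where
$$\Psi_k(u)=\varepsilon\sum_{m\ge1}\ \sum_{I\text{ of level }m}2^{-mr}\,\omega_{k,I}\,\varphi^{(\nu)}\big(2^m(u-u_I)\big)$$
and the $\omega_{k,I}$ are independent and uniform on $[-1,1]$. Here $\varepsilon>0$ is any number small enough that $\|\Psi_k\|_{C^q}\le1$ for all $\omega$. A statement holds for *almost every* $f_0$ if it holds with probability one for each such $F$ and $\varepsilon$.

The perturbation can be as small as desired and can have any prescribed number of derivatives. If $F$ is additive, so is $f_0$, with the same graph apart from self-loops. The estimator does not know $F$ or $\Psi$.

**Definition 3.** A trajectory *$(L,K)$-sweeps* $B_S$ if there are compact intervals $J_1,\dots,J_N\subset[0,T]$ such that the following hold for every $k\in S$.

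- **(S1)** $1/L<|x_k'|<L$ on every $J_i$.
- **(S2)** For $u\in B_k$, let $\mathcal C_k(u)$ be the set of $i$ such that, at some interior time of $J_i$, $x_k=u$ and $x_l\in\operatorname{int}B_l$ for all $l\in S\setminus\{k\}$. Let $v_i$ be the value of $(x_k')^\nu$ at that time. Then $\min_c\sum_{i\in\mathcal C_k(u)}(v_i-c)^2>N/L$ for every $u\in B_k$.
- **(S3)** No point of the plane lies on more than $N/K$ of the arcs $(x_k,(x_k')^\nu)(J_i)$. The same holds for the arcs $(x_k,x_l)(J_i)$, for each $l\in S\setminus\{k\}$.

Thus every level is crossed by a fixed fraction of the passes, at varied speeds, and few passes meet at any one point. The conditions are preserved by small $C^1$ changes of the curve. They do not require the curve to come close to most points of $B$. The following examples are verified in Appendix C.

**Example 1** (Weakly damped oscillation). Let $d\ge2$ and $0<\theta_1<\dots<\theta_d<\pi$, and let $x_k(t)=2e^{-\gamma t}\cos(t-\theta_k)$ on $[0,2/\gamma]$. This curve solves a linear system (1) with two terms per equation. There are a box $B$ and a constant $L$ such that, for all small $\gamma$, the curve $(L,K)$-sweeps every $B_S$ with $K\asymp1/\gamma$. The same holds after the perturbation of Definition 2 when $\varepsilon$ is small.

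**Example 2** (Recurrent motion). Suppose that the state is bounded for $t\ge0$ and that the time averages of $(x_S,x_S')$ converge weakly to a measure $\pi$. Assume two conditions.

- For each $k\in S$ and $u\in B_k$, the support of $\pi$ contains two points with different values of $(x_k')^\nu$. At both, $x_k=u$, the other coordinates are interior, and all speeds are nonzero.
- The laws of $(x_k,x_k')$ and of $(x_k,x_l)$, $l\ne k$, give mass $o(\delta)$ to discs of radius $\delta$, uniformly in the centre.

Then there is an $L$ such that, for every $K$, the trajectory $(L,K)$-sweeps $B_S$ for all large finite $T$. The measure $\pi$ may be singular, as on a strange attractor.

**Theorem 1.** *There are constants $C_1=C_1(L,q,\nu)$ for which almost every $f_0$ has the following property. Let $x$ be any solution of (1) that $(L,K)$-sweeps a box $B_S$ with $K\ge C_1d\,|S|^{16}$. Then there is $C<\infty$ such that*
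$$\int_{B_S}g^2\le C\int_0^Tg(x_S(t))^2\,\mathbb 1\{x_S(t)\in B_S\}\,dt$$
*for all $g=\sum_{k\in S}g_k(x_k)$ with $g_k\in L^2(B_k)$.*

The exceptional null set does not depend on the initial state, the horizon or the box. Theorem 1 does not require $F$ to be additive, so it also applies to one additive equation inside an otherwise arbitrary system. In terms of an orthonormal additive basis, it bounds the smallest eigenvalue of the Gram matrix along the trajectory from below, uniformly in the number of basis functions.

The null set cannot be removed. For $d\ge3$, the unperturbed curve of Example 1 lies in a plane and so satisfies a linear relation. Some recurrence is also needed: if $x_k'$ never vanishes, every other coordinate is a function of $x_k$ along the curve.

**Theorem 2.** *Let $2\le\beta\le q$. For almost every $f_0$ the following holds. Suppose that $f_0\in\mathcal A(s,\beta,C_0/2)$. Let $x^*$ be a solution of (1) that $(L,K)$-sweeps every $B_S$ with $|S|=\min(2s,d)$, where $K\ge C_1d\,(2s)^{16}$. Let $\mathcal U_n$ be the set of $f\in\mathcal A(s,\beta,C_0)$ whose solution from the same initial state stays within $\varsigma_n$ of $x^*$. Then*
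$$\sup_{f\in\mathcal U_n}\mathbb E_f\int_B|\widehat f-f|^2\lesssim n^{-\frac{2\beta}{2\beta+2\nu+1}},\qquad \inf_{\widetilde f}\sup_{f\in\mathcal U_n}\mathbb E_f\int_B|\widetilde f-f|^2\gtrsim n^{-\frac{2\beta}{2\beta+2\nu+1}},$$
*where the infimum is over all estimators. In particular, the upper bound holds at $f=f_0$.*

The rate equals that of Stage 1, so passing from the curve to the box costs only a constant factor. By comparison, the bound of Li et al. (2021) covers a larger class of fields, but it holds only on the curve and, for finite smoothness, decays more slowly than every power of $n$.

### 3.3 Variable Selection

Say that $k$ regulates $j$ on $B$ if $f_{0,jk}$ is not constant on $B_k$. Select the edge $k\to j$ when $\min_c\|\widehat f_{jk}-c\|_{L^2(B_k)}>\varsigma_n\log n$.

**Corollary 1.** *Under the conditions of Theorem 2, the selected graph equals the regulatory graph on $B$ with probability tending to one. Moreover, $\sup_B|\widehat f-f_0|=O_P(\varsigma_n^{2/3})$.*

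By Gronwall's inequality, the fitted model therefore predicts unobserved trajectories at a polynomial rate, on any bounded time interval during which they stay in $B$.

### 3.4 Computational Complexity

For a given set $S$, problem (6) is a convex quadratic program in $O(sn^2)$ variables. Each equation requires $\binom ds$ such programs. When no sparsity is imposed, one program suffices.

## 4 Conclusion

For almost every additive ODE, a single sweeping trajectory determines the vector field on a whole box. The two-stage method recovers it at the optimal one-dimensional rate, together with its graph.

The result has limitations. The constant $C$ in Theorem 1 comes from a compactness argument and may be large, so the theory is for fixed $d$. The required number of passes is linear in $d$ for fixed $L$ and $s$, and the exponent 16 has not been optimized. For $\nu\ge2$, the field may depend on $x$ but not on its derivatives. Extensions to derivative terms, unknown link functions and deeper compositions of univariate modules are not proved here.

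## Appendix A: Proof of Theorem 1

Each pass defines a monotone map from one coordinate to another. The main step, Lemma 6, shows that averaging over these maps strongly contracts high frequencies. This gives the theorem up to a finite-dimensional space of additive relations, which a regularity argument then removes.

Throughout, $\ell=2^{-m}$. Constants $C_*$ depend only on $(L,q,\nu)$. Constants $c$ and $C$ may depend on all fixed quantities, but not on $m$.

### A.1 Preliminary lemmas

**Lemma 1.** *Let $\bar f$ be bounded in $C^2$ and let $0<b\le\ell^2$. Let $\mathcal I$ be a set of level-$m$ cells of one class, let $|\omega_I|\le1$, and put*
$$\Theta(u)=\ell^\nu\sum_{I\in\mathcal I}\omega_I\,\varphi\big((u-u_I)/\ell\big).$$
*Let $x$ solve $x^{(\nu)}=\bar f(x)+b\,\Theta^{(\nu)}(x_k)\,\mathbf e_k$ on $[t_0,t_1]$. Assume that $|x_k'|\ge c$ whenever $x_k$ is within $2\ell$ of a cell of $\mathcal I$. Then some solution of $\bar x^{(\nu)}=\bar f(\bar x)$ satisfies*
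$$x=\bar x+b\,\frac{\Theta(x_k)}{(x_k')^\nu}\,\mathbf e_k+O(b\ell^{\nu+1}),\qquad x'=\bar x'+O(b).$$
*The two states differ by $O(b)$. They agree at $t_0$ if $x_k(t_0)$ is farther than $2\ell$ from all cells of $\mathcal I$. The constants are uniform given $c$ and bounds on $t_1-t_0$, $\|\bar f\|_{C^2}$ and the state.*

*Proof.* Since $\int\varphi=0$, the function $\Theta$ has a primitive $\Theta^{(-1)}=O(\ell^{\nu+1})$ supported within $\ell$ of the cells. For $0\le\alpha\le\nu$, integration by parts gives
$$\int\Theta^{(\alpha)}(x_k)\,w\,dt=\Theta^{(\alpha-1)}(x_k)\frac w{x_k'}-\int\Theta^{(\alpha-1)}(x_k)\Big(\frac w{x_k'}\Big)'dt.$$
Integrate $\Theta^{(\nu)}(x_k(t))$ repeatedly. Each time, apply this identity until every remaining integral contains $\Theta^{(-1)}$, and take those integrals from $t_0$. At most $\nu+1$ derivatives of $1/x_k'$ occur, and they are bounded because $x$ is bounded in $C^{\nu+2}$. We obtain a function $y$ with
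$$y^{(\nu)}=\Theta^{(\nu)}(x_k),\qquad y=\frac{\Theta(x_k)}{(x_k')^\nu}+O(\ell^{\nu+1}),\qquad\int_{t_0}^ty=O(\ell^{\nu+1}).$$
Its derivatives up to order $\nu$ are $O(1)$. If $x_k(t_0)$ is farther than $2\ell$ from the cells, $y$ vanishes near $t_0$.

The function $\tilde x=x-by\,\mathbf e_k$ satisfies
$$\tilde x^{(\nu)}=\bar f(x)=\bar f(\tilde x)+by\,\partial_k\bar f(x)+O(b^2\ell^{2\nu}).$$
By one more integration by parts, the last two terms have a primitive of size $O(b\ell^{\nu+1})$. Let $\bar x$ have the same state as $\tilde x$ at $t_0$. By Gronwall's inequality, the states of $\tilde x$ and $\bar x$ differ by $O(b\ell^{\nu+1})$ throughout. The claims follow; for $\nu=1$, the bound on $x'-\bar x'$ is read from the two equations. ∎

**Lemma 2.** *Almost surely, $\Psi_k\notin H^{q+1}(U)$ for every $k$ and every open interval $U$.*

*Proof.* It suffices to treat one rational $U$. Choose cells $I_m$ of level $m$ shrinking to a point of $U$. Let $X_m$ be the pairing of the distribution $\Psi_k^{(q+1)}$ with $\ell^{-1/2}\varphi^{(\nu+q+1)}((u-u_{I_m})/\ell)$. If $\Psi_k\in H^{q+1}(U)$, then $X_m\to0$.

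Since $r=q+\frac12$, $X_m$ equals $\varepsilon\|\varphi^{(\nu+q+1)}\|_2^2\,\omega_{k,I_m}$ plus a term independent of $\omega_{k,I_m}$. Hence $\mathbb P(|X_m|\le\tau)\le C\tau$ for all $\tau>0$, and $\mathbb P(X_m\to0)=0$. ∎

**Lemma 3.** *Let $H$ be a symmetric matrix with nonnegative entries and row sums at most $\Delta$. Suppose that its principal submatrices of order at most $p$ have norm at most $\rho\le\Delta$. Then, for each $I_1$,*
$$\sum\prod_{t=1}^{2p-1}H(I_t,I_{t+1})\le32^p\Delta^{p-1}\rho^p,$$
*where the sum is over the sequences $(I_1,\dots,I_{2p})$ with at most $p$ distinct entries.*

*Proof.* The steps that enter a vertex for the first time form a tree rooted at $I_1$, with $e\le p-1$ edges. Let $V$ be its vertex set and $c_v$ the number of children of $v$. There are $\prod_vc_v!$ ways to order the children, and at most $4^e$ plane trees with $e$ edges. Therefore
$$\sum_{\text{trees with }e\text{ edges}}\ \prod_vc_v!\prod_{\text{edges }vw}H(v,w)\le(4\Delta)^e.$$

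Fix the tree and the set of first-entry times. There are at most $4^p$ such sets. Define $W(v,w)=c_v^{-1/2}$ if $w$ is a child of $v$, and $W(v,w)=0$ otherwise. The nonzero rows of $W$ are orthonormal, so $\|W\|\le1$.

Form the matrix product with a factor $W$ at each first-entry time and a factor $H|_{V\times V}$ at every other time. Its row sums are at most $\sqrt p\,\rho^{2p-1-e}$. A sequence with the given tree uses each tree edge exactly once as a first entry, so its $W$ factors multiply to $\prod_vc_v^{-c_v/2}\ge\prod_v(c_v!)^{-1}$.

The total is thus at most $\sum_{e<p}4^p(4\Delta)^e\sqrt p\,\rho^{2p-1-e}$, which gives the bound. ∎

### A.2 Families of passes

Fix $k\ne l$, integers $L,K,N,R$, a rational $\delta>0$, and compact intervals $U_1,\dots,U_N$ with dyadic endpoints. There are countably many such choices, so almost sure statements may be proved for one at a time.

A *family* consists of $N$ pieces of solutions of (1), with state bounded by $R$ and $1/L\le|x_k'|,|x_l'|\le L$. On the piece with *label* $i$, the coordinate $x_k$ runs over $U_i$, and we write
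$$x_l=\phi_i(x_k),\qquad(x_k')^\nu=v_i(x_k).$$
We also require:

**(Sep)** Every closed square of side $2\delta$ meets at most $N/K$ of the graphs of the $\phi_i$, and at most $N/K$ of the graphs of the $v_i$.

By compactness, (S3) implies (Sep) for some $\delta$. Put
$$\Lambda=7L^2,\qquad Q=q+\nu+2,\qquad a=\varepsilon\ell^{r+\nu},\qquad h=\ell^{r+\nu+1}\ge\ell^Q.$$
We take $m$ large enough that the endpoints of the $U_i$ are multiples of $\ell$.

The next construction replaces the continuum of families by a finite list. Fix a level $m$ and a class, and write $\omega_I=\omega_{k,I}$ for the cells of that class. Let $\bar f$ be $f_0$ with these coefficients set to zero, and let $\mathcal G$ be the $\sigma$-field of all other coefficients.

Consider the solutions of $\bar x^{(\nu)}=\bar f(\bar x)$ whose initial state lies in $h\mathbb Z^{\nu d}$ and is bounded by $R+1$. Follow each one in both time directions as long as its state is bounded by $R+2$ and $1/(2L)<|\bar x_k'|,|\bar x_l'|<2L$. Keep it for label $i$ if $\bar x_k$ then covers the $\ell$-neighbourhood of $U_i$. It defines functions $(\bar\phi_i,\bar v_i)$ as above, which we call a *reference*.

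The list of references is $\mathcal G$-measurable and has at most $Ch^{-\nu d}$ members per label. Each satisfies $1/\Lambda\le|\bar\phi_i'|\le\Lambda$ and $|\bar\phi_i''|\le C$.

Apply Lemma 1 with $b=\varepsilon\ell^r$, and round the initial state of $\bar x$ to the grid. For large $m$, every piece of every family then has a reference with $|\phi_i-\bar\phi_i|+|v_i-\bar v_i|\le C\ell^2$ on $U_i$ and
$$\phi_i(u)=\phi_i^\omega(u)+O(h),\qquad\phi_i^\omega(u):=\bar\phi_i\Big(u-\frac{a\,\omega_I}{\bar v_i(u_I)}\Big),\tag{7}$$
for $u$ in any cell $I\subset U_i$ of the class. The constants are deterministic and uniform over families. Thus one coefficient shifts all passes through a cell, by amounts that depend on their speeds.

**Lemma 4.** *Fix integers $M,D\ge2$, and put $\theta=1/(4Q+4)$ and $p_0=3Q\nu dM+3$. Almost surely the following holds for all large $m$ and every family.*

*Let $p_0\le p\le m^2$, and let $u_1,\dots,u_p$ lie in distinct level-$m$ cells of one class. Let $\mathcal L_1,\dots,\mathcal L_p$ be sets of $D$ labels each, with at most $M$ labels in all. Suppose that the cell of $u_\mu$ lies in $U_i$ for $i\in\mathcal L_\mu$, and that*
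$$|\phi_i(u_\mu)-\phi_{i'}(u_\mu)|>\delta,\qquad|v_i(u_\mu)-v_{i'}(u_\mu)|>\delta$$
*for distinct $i,i'\in\mathcal L_\mu$. Then the points $\phi_i(u_\mu)$, $i\in\mathcal L_\mu$, $\mu\le p$, cannot be covered by $\theta Dp$ intervals of length $\Lambda h$.*

*Proof.* Suppose there is such a cover. Call $\mu$ *tied* if at least two of its points $\phi_i(u_\mu)$ lie within $\Lambda h$ of points with a smaller index. Otherwise call it *free*. A free index uses at least $D-1$ new intervals, so at most $2\theta p$ indices are free.

Round each $u_\mu$ to a grid of mesh $h$ within its cell, and use (7). Each tied index gives two relations
$$|\phi_i^\omega(u_\mu)-\phi_{i_1}^\omega(u_{\mu_1})|\le Ch,\qquad|\phi_{i'}^\omega(u_\mu)-\phi_{i_2}^\omega(u_{\mu_2})|\le Ch.\tag{8}$$
Here $\mu_1,\mu_2<\mu$, and $|\bar v_i(u_I)-\bar v_{i'}(u_I)|\ge\delta/2$ for the cell $I$ of $u_\mu$.

Condition on $\mathcal G$. Fix the labels used and their references, in at most $C\ell^{-Q\nu dM}$ ways. Fix the tied indices and the labels and indices appearing in (8), in at most $(Cp^2)^p$ ways. We bound the expected number of grid sequences in distinct cells that satisfy (8), revealing the points and the coefficients of their cells in order.

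A free point has at most $C\ell^{-Q}$ possible values. For a tied point, (8) confines
$$u_\mu-a\omega_I/\bar v_i(u_I)\quad\text{and}\quad u_\mu-a\omega_I/\bar v_{i'}(u_I)$$
to two already determined intervals of length $Ch$. This leaves at most two cells $I$. For each of them, subtraction confines the unrevealed coefficient $\omega_I$ to an interval of length $Ch/a\le C\ell$. Given $\omega_I$, there are at most $C$ values of $u_\mu$. So the conditional expected number of choices for a tied point is at most $C\ell$.

Since $1-2\theta-2\theta Q=\frac12$, the probability that some sequence exists is at most
$$C\ell^{-Q\nu dM}\big(Cp^2\ell^{1/2}\big)^p\le C\ell^{\,p/3-Q\nu dM}\le C\ell$$
for large $m$. Sum over the three classes, over $p\le m^2$ and over $m$, and apply the Borel–Cantelli lemma. ∎

For a family, define a bipartite multigraph $\mathsf G_m$ whose left and right vertices are two copies of the level-$m$ cells. Join a left vertex $I$ to a right vertex $Z$ by an edge labelled $i$ if $I\subset U_i$ and $\operatorname{dist}(\phi_i(I),Z)\le2\ell$. A vertex has at most $\Lambda$ edges with any one label. Let $E$ be the biadjacency matrix and $H=EE^\top$. The row sums of $H$ are at most $\Delta=\Lambda^2N^2$.

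**Lemma 5.** *There is $C_*$ with the following property. Put $\eta=(C_*d/K)^{1/4}$ and assume $\eta\le1/4$. Almost surely, for every family and all large $m$, the principal submatrices of $H$ of order less than $(m/Q)^2$ have norm at most $4\eta\Delta$.*

*Proof.* A *core* is a nonempty vertex set in which every vertex is joined to the set by edges of at least $\eta N$ distinct labels. Let $\kappa_m$ be the least number of left vertices in a core of $\mathsf G_m$, with $\kappa_m=\infty$ if there is none. For large $m$ we have three facts.

1. Replacing cells by their parents maps a core to a core. Hence $\kappa_m$ is nondecreasing.
2. By (Sep), at most $N/K$ labels join a given pair of vertices. Hence $\kappa_m\ge\eta K$.
3. By counting edges, a core with left part $\mathcal Y$ and right part $\mathcal Z$ has $|\mathcal Y|\ge\eta|\mathcal Z|/\Lambda$.

Put $M=\lceil24\Lambda Q^2/(\theta\eta^2)\rceil$ and $D=\lceil\eta M/2\rceil$. If $C_*$ is large, then $K\ge4M^2$ and $\eta K\ge6p_0$.

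Take a core $(\mathcal Y,\mathcal Z)$ of $\mathsf G_{Qm}$, and let $\kappa=\min(\kappa_m,m^2)$. By fact 1, we can choose $\lceil\kappa/3\rceil$ vertices of $\mathcal Y$ lying in distinct level-$m$ cells of one class. Let $u_\mu$ be their midpoints.

Draw $M$ labels independently and uniformly, and fix $\mu$. By Chebyshev's inequality, with probability at least $3/4$, at least $D$ draws are labels joining the $\mu$th vertex to $\mathcal Z$. By (Sep), the probability that two draws have $\phi$-values or $v$-values within $\delta$ at $u_\mu$ is at most $M^2/K\le1/4$. Hence some outcome of the draws supplies sets $\mathcal L_\mu$ as in Lemma 4 for $p\ge\kappa/6\ge p_0$ of the points.

The corresponding $\phi_i(u_\mu)$ are covered by $|\mathcal Z|$ intervals of length $\Lambda h$. Lemma 4 gives $|\mathcal Z|>\theta D\kappa/6$, and fact 3 then yields
$$\kappa_{Qm}\ge2Q^2\min(\kappa_m,m^2).$$
Along a sequence $m_0,Qm_0,Q^2m_0,\dots$, the ratio $\kappa_m/m^2$ therefore at least doubles until it reaches one, and then stays at least one. By monotonicity, $\kappa_m\ge(m/Q)^2$ for all large $m$.

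Now take fewer than $\kappa_m$ left vertices together with all their neighbours. This subgraph contains no core. Its vertices can thus be deleted one by one, each having at most $\Lambda\eta N$ remaining edges when deleted. Assign each edge to the endpoint deleted first.

This splits the corresponding rows of $E$ into a sum of two matrices. One has row sums at most $\Lambda\eta N$ and column sums at most $\Lambda N$, and the other has the reverse bounds. By Schur's test, their sum has norm at most $2\Lambda N\sqrt\eta$. Squaring gives the claim. ∎

### A.3 Contraction of high frequencies

**Lemma 6.** *Almost surely, for every family and all continuous weights $|w_i|\le1$ with compact support in $\operatorname{int}U_i$, the operator $\mathcal Tg=\sum_iw_i\,(g\circ\phi_i)$ on $L^2$ satisfies*
$$\|\mathcal T\|_{\rm ess}\le C_*N(d/K)^{1/16}.$$

*Proof.* We have $\|\mathcal T\|\le LN\max_i\|w_i\|_\infty$. So we may assume $\eta\le1/4$, and it suffices to treat fixed $C^1$ weights from a countable dense set. Regard all functions as defined on a circle long enough to contain the ranges involved. Let $P=P_m$ be the projection onto the frequencies $\lambda$ with
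$$\ell^{-1/3}\le a|\lambda|\le\ell^{-2/3}.$$
Its rank is at most $\ell^{-C}$.

*Step 1: reduction to independent summands.* Fix a class, condition on $\mathcal G$, and fix one reference for each label. For the cells $I$ of the class put
$$\mathcal T_Ig=\mathbb 1_I\sum_{i:\,I\subset U_i}w_i(u_I)\,g\circ\phi_i^\omega,\qquad M_I=\mathcal T_I^*\mathcal T_I.$$
The $M_I$ are independent.

Suppose the references are those of a given family. By (7),
$$|g(\phi_i(u))-g(\phi_i^\omega(u))|^2\le Ch\int_{|z-\phi_i(u)|\le Ch}g'(z)^2\,dz.$$
For $g=Pg$ we have $h\|g'\|\le C\ell^{1/3}\|g\|$. Freezing the weights costs $O(\ell)$. Hence the part of $\mathcal TP$ supported on the cells of the class has norm
$$\Big\|P\sum_IM_IP\Big\|^{1/2}+o(1).\tag{9}$$

Let $\bar H(I,I')$ count the pairs $(i,i')$ with $I\subset U_i$, $I'\subset U_{i'}$ and $\operatorname{dist}(\bar\phi_i(I),\bar\phi_{i'}(I'))\le\ell$. Call two labels defined on $I$ *close at $I$* if $|\bar v_i(u_I)-\bar v_{i'}(u_I)|\le\delta/2$. Put $p=\lfloor m^{3/2}\rfloor$. Call the references *admissible* if both of the following hold.

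- The matrix $\bar H$ satisfies the hypotheses of Lemma 3 with $\rho=4\eta\Delta$.
- At each cell, each label is close to at most $N/K$ labels.

Admissibility is $\mathcal G$-measurable. The references of any family are admissible for large $m$, by (Sep), Lemma 5 and the entrywise bound $\bar H\le H$. We now fix admissible references.

*Step 2: the mean.* Let $g=Pg$, and expand $\mathbb E\sum_I\|\mathcal T_Ig\|^2$ over pairs of labels. For each label the shifted cells of the class are disjoint, so the close pairs contribute at most $(N/K)\,N\Lambda\|g\|^2$.

For a pair $(i,i')$ that is not close at $I$, the number $\vartheta=1/\bar v_i(u_I)-1/\bar v_{i'}(u_I)$ satisfies $c\le|\vartheta|\le C$. Substitute $u'=u-a\omega/\bar v_i(u_I)$ in
$$\frac12\int_{-1}^1\int_Ig(\phi_i^\omega(u))\,g(\phi_{i'}^\omega(u))\,du\,d\omega.$$
The first factor becomes $g(\bar\phi_i(u'))$. For fixed $u'$, the second factor $g(\bar\phi_{i'}(u'+a\vartheta\omega))$ is integrated over an interval of $\omega$.

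Let $G$ be the mean-zero primitive of $g$, and let $G^*(z)=\sup_{|z'-z|\le Ca}|G(z')|$. Integration by parts bounds the $\omega$-integral by $Ca^{-1}G^*(\bar\phi_{i'}(u'))$. Since $\|G\|\le a\ell^{1/3}\|g\|$, the Sobolev inequality on intervals of length $Ca$ gives
$$\|G^*\|^2\le C\big(\|G\|^2+a\|G\|\|g\|\big)\le Ca^2\ell^{1/3}\|g\|^2.$$
Sum over cells and pairs, and use the Cauchy–Schwarz inequality. The pairs that are not close contribute at most $C\ell^{1/6}\|g\|^2$. Therefore
$$\Big\|P\sum_I\mathbb EM_I\,P\Big\|\le\Lambda N^2/K+o(1).\tag{10}$$

*Step 3: the fluctuation.* Let $X=\sum_I\xi_IM_I$ with independent random signs $\xi_I$. By symmetrization,
$$\mathbb E\Big\|P\sum_I(M_I-\mathbb EM_I)P\Big\|^{2p}\le4^p\,\mathbb E\|PXP\|^{2p}\le4^p\,\mathbb E\operatorname{tr}(PX^{2p}P).$$
The second inequality follows from $\langle g,Xg\rangle^{2p}\le\langle g,X^{2p}g\rangle$ for unit vectors $g$.

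Expand $X^{2p}$ and average over the signs. Only sequences in which each cell appears an even number of times remain, and these have at most $p$ distinct cells.

Each summand of $\mathcal T_I$ has norm at most $\sqrt\Lambda$ and uses $g$ only within $Ca$ of $\bar\phi_i(I)$. Hence $\|\mathcal T_I\mathcal T_{I'}^*\|\le\Lambda\bar H(I,I')$, and
$$\|M_{I_1}\cdots M_{I_{2p}}\|\le\Lambda^{2p}N^2\prod_{t<2p}\bar H(I_t,I_{t+1}).$$
By Lemma 3, the moment is at most $\ell^{-C}(C_*\sqrt\eta\,N^2)^{2p}$. By Markov's inequality, the fluctuation exceeds $2C_*\sqrt\eta\,N^2$ with probability at most $\ell^{-C}4^{-p}$.

There are at most $\ell^{-C}$ choices of references. Since $p=\lfloor m^{3/2}\rfloor$, the union bound is summable in $m$. Together with (9), (10) and $1/K\le\sqrt\eta$, this shows that almost surely, for every family,
$$\limsup_m\|\mathcal TP_m\|\le C_*\eta^{1/4}N.\tag{11}$$

*Step 4: summing the bands.* Fix $\Gamma\ge2$, and let $\Pi_j$ project onto the frequencies $\Gamma^j\le|\lambda|<\Gamma^{j+1}$. On a logarithmic scale, the band of $P_m$ has width tending to infinity and moves by a bounded amount when $m$ increases by one. So for large $j$, the band of $\Pi_j$ lies inside that of some $P_m$, and (11) applies to $\mathcal T\Pi_j$.

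Both $\mathcal T$ and $\mathcal T^*$ are bounded on $H^1$. Hence $\|\Pi_{j'}\mathcal T\Pi_j\|\le C\Gamma^{1-|j-j'|}$, with $C$ independent of $\Gamma$. Discard finitely many frequencies, and sum the block matrix along its diagonals. This gives
$$\|\mathcal T\|_{\rm ess}\le3C_*\eta^{1/4}N+C/\Gamma.$$
Let $\Gamma\to\infty$. ∎

### A.4 Completion of the proof

***Proof of Theorem 1.*** Work on the event where Lemmas 2 and 6 hold for all the countably many choices above. We may take $L$ and $K$ to be integers.

Fix $k\in S$, and let $t_i(u)$ be the inverse of $x_k$ on $J_i$. The conditions defining $i\in\mathcal C_k(u)$ describe an open set of $u\in\mathbb R$. Exhaust these sets by cutoff functions. By (S2) and compactness of $B_k$, we obtain smooth $\chi_i$ with $0\le\chi_i\le1$, compactly supported in these sets, such that
$$\min_c\sum_i\chi_i(u)\,(v_i(u)-c)^2\ge N/L\qquad(u\in B_k).\tag{12}$$
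In particular $\sum_i\chi_i\ge N/L^{2\nu+1}$. We suppress the dependence of $t_i$, $v_i$ and $\chi_i$ on $k$.

*Step 1: a regularity principle.* Let $1\le\alpha\le q+\nu$. Consider a square operator matrix $\mathcal K$ with at most $2|S|$ rows, whose nonzero entries have the form
$$L^2(B_l)\ni g\longmapsto\sum_iw_i\,(g\circ\phi_i)\in L^2(B_k),\qquad\phi_i=x_l\circ t_i,\quad l\ne k.$$
Assume that each $w_i$ is $\chi_i$ times a $C^\alpha$ function, and that $|w_i|\le C_*/N$.

Extend the weights beyond $B_k$ and apply Lemma 6. It gives $\|\mathcal K\|_{\rm ess}\le C_*|S|(d/K)^{1/16}$, which is less than one when $C_1$ is large. Thus $1+\mathcal K$ is Fredholm of index zero on $L^2$. The same holds for $1+\mathcal K'$, where $\mathcal K'$ has the weights $w_i(\phi_i')^\alpha$.

Since $\phi_i\in C^{q+\nu}$, the operator $\partial^\alpha(1+\mathcal K)-(1+\mathcal K')\partial^\alpha$ involves only derivatives of order below $\alpha$, with bounded coefficients. It is therefore compact from $H^\alpha$ to $L^2$. As $\partial^\alpha:H^\alpha\to L^2$ is Fredholm, $1+\mathcal K$ is also Fredholm of index zero on $H^\alpha$.

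The kernel in $H^\alpha$ is contained in the kernel in $L^2$. By density, the annihilator of the range in $L^2$ injects into the annihilator of the range in $H^\alpha$. Both indices are zero, so both inclusions are equalities. Consequently,
$$g\in L^2,\quad(1+\mathcal K)g\in H^\alpha\quad\Longrightarrow\quad g\in H^\alpha.\tag{13}$$

*Step 2: closed range.* Let $J_i^B=\{t\in J_i:x_S(t)\in B_S\}$. By (S1) this is an interval, and the map
$$\mathcal S:(g_k)_{k\in S}\longmapsto\sum_kg_k(x_k(\cdot))$$
is bounded from $\bigoplus_kL^2(B_k)$ to $L^2(\bigcup_iJ_i^B)$.

Evaluate $\mathcal Sg$ at the times $t_i(u)$ and average with the weights $\chi_i(u)/\sum_{i'}\chi_{i'}(u)$. Doing this for each $k$ defines a bounded operator $\mathcal R$ with $\mathcal R\mathcal S=1+\mathcal K$, where $\mathcal K$ is as in Step 1 with $\alpha=q+\nu$. Hence $\mathcal S$ has closed range, and
$$\operatorname{dist}(g,\ker\mathcal S)\le C\|\mathcal Sg\|.\tag{14}$$
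By (13), $\ker\mathcal S\subset H^{q+\nu}$.

*Step 3: the kernel.* Let $g\in\ker\mathcal S$. Differentiate $\sum_lg_l(x_l(t))=0$ exactly $\nu$ times, and substitute $x_l^{(\nu)}=F_l(x)+\Psi_l(x_l)$. Define
$$\boldsymbol\gamma_l=\begin{pmatrix}g_l'\Psi_l\\ g_l^{(\nu)}\end{pmatrix},\qquad\mathbf p_l=\begin{pmatrix}1\\ p_l\end{pmatrix},\qquad p_l(t)=\begin{cases}F_l(x(t)),&\nu=1,\\ x_l'(t)^\nu,&\nu\ge2.\end{cases}$$
Then $p_l\in C^{q+1}$ and $|p_l|\le L^\nu+1$ on the passes, and
$$\sum_{l\in S}\mathbf p_l(t)^\top\boldsymbol\gamma_l(x_l(t))\in H^{q+1}(J_i^B).\tag{15}$$
Indeed, for $\nu=1$ this sum is zero. For $\nu\ge2$, each remaining term of Faà di Bruno's formula is a derivative of $g_l$ of order at most $\nu-1$, multiplied by a smooth function of the state. Such a derivative lies in $H^{q+1}$, and the state is $C^{q+1}$.

Fix $k$. The difference $p_k(t_i(u))-v_i(u)$ does not depend on $i$. By (12), the matrix
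$$\mathsf M(u)=\sum_i\chi_i(u)\,\mathbf p_k(t_i(u))\,\mathbf p_k(t_i(u))^\top$$
has determinant at least $N^2/L^{2\nu+2}$. Its inverse is therefore $C^{q+1}$, with entries bounded by $C_*/N$.

Evaluate (15) at $t_i(u)$, multiply by $\mathsf M(u)^{-1}\chi_i(u)\,\mathbf p_k(t_i(u))$, and sum over $i$. The term $l=k$ gives exactly $\boldsymbol\gamma_k(u)$. We obtain $(1+\mathcal K)\boldsymbol\gamma\in H^{q+1}$ for another operator $\mathcal K$ as in Step 1, now with $\alpha=q+1$.

By (13), both $g_k'\Psi_k$ and $g_k^{(\nu)}$ lie in $H^{q+1}$, and hence so does $g_k'$. On any interval where $g_k'$ is bounded away from zero, division gives $\Psi_k\in H^{q+1}$, contrary to Lemma 2. So every $g_k$ is constant, and these constants sum to zero. Elements of $\ker\mathcal S$ therefore represent the zero function on $B_S$, and (14) proves the theorem. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

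*Upper bound.* Let $f\in\mathcal U_n$ have solution $x$, and write $\|\cdot\|_T$ for the norm of $L^2[0,T]$. Put
$$e_n=\|\widehat x^{(\nu)}-x^{(\nu)}\|_T+sC_0\|\widehat x-x\|_T.$$
By (5), $\mathbb Ee_n^2\lesssim\varsigma_n^2$ uniformly over $\mathcal U_n$.

For every $g\in\mathcal F_n$, the norms $\|\widehat x_j^{(\nu)}-g(\widehat x)\|_T$ and $\|f_j(x)-g(x)\|_T$ differ by at most $e_n$. Interpolating the modules of $f_j$ gives a $g$ for which the second norm is $O(1/n)$. Hence
$$\|(\widehat f_j-f_j)(x)\|_T\le2e_n+C/n.$$
The function $\widehat f_j-f_j$ is Lipschitz, so replacing $x$ by $x^*$ costs $O(\varsigma_n)$. It is also additive in at most $2s$ variables. Theorem 1 applied to $x^*$ gives $\|\widehat f_j-f_j\|_{L^2(B)}\le C(e_n+\varsigma_n)$.

*Lower bound.* By Sard's theorem, the critical values of $x_1^*$ form a compact null set. Choose a nondegenerate compact interval $U\subset B_1$ that avoids them and $x_1^*(0)$. Take a dyadic $\ell\asymp n^{-1/(2\beta+2\nu+1)}$ and $b=c_0\ell^\beta$. Let $\mathcal I$ consist of the cells of one class in the middle third of $U$. For $\omega\in\{-1,1\}^{\mathcal I}$, put
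$$f_\omega=f_0+b\,\Theta^{(\nu)}(x_1)\,\mathbf e_1,$$
with $\Theta$ as in Lemma 1.

By Lemma 2, $f_{0,1}$ already depends on $x_1$. So $f_\omega\in\mathcal A(s,\beta,C_0)$ for small $c_0$. Let $x^\omega$ be the solution for $f_\omega$ with the initial state of $x^*$. Gronwall's inequality gives $x^\omega=x^*+O(b)$ in $C^1$, so Lemma 1 applies for large $n$. It yields
$$\|x^\omega-x^*\|_\infty\le Cc_0\ell^{\beta+\nu}.$$
Thus $f_\omega\in\mathcal U_n$. The Kullback–Leibler divergence between any two of the data laws is at most $Cc_0^2n\ell^{2\beta+2\nu}\le C'c_0^2/\ell$.

The Varshamov–Gilbert bound provides $e^{c/\ell}$ sign vectors whose fields are at mutual distance at least $cb$ in $L^2(B)$. For small $c_0$, Fano's inequality (Tsybakov, 2009, Chapter 2) bounds the minimax risk below by a multiple of $b^2\asymp\varsigma_n^2$. ∎

*Proof of Corollary 1.* On a box, the constant term and the centred modules of an additive function are orthogonal. Each is therefore estimated with $L^2$ error $O_P(\varsigma_n)$. The threshold tends to zero and is of larger order than $\varsigma_n$, which proves the first claim. A function on an interval with bounded Lipschitz constant satisfies $\|g\|_\infty\le C(\|g\|_2^{2/3}+\|g\|_2)$. Applying this to each centred module proves the second. ∎

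## Appendix C: Verification of the Examples

*Stability of sweeping.* Condition (S1) is open in the $C^1$ topology. Transversal interior crossings persist, so the left side of (S2) is lower semicontinuous jointly in $u$ and the curve. Since $B_k$ is compact, (S2) is open. Condition (S3) is open because it implies (Sep).

*Example 1.* Write $x_k=\operatorname{Re}(e^{-\mathrm i\theta_k}z)$ with $z(t)=2e^{(\mathrm i-\gamma)t}$. Any two coordinates determine $z$ linearly. So $x_k^{(\nu)}$ is a linear combination of $x_k$ and $x_{k+1}$, with indices taken modulo $d$. Cutting off these linear modules outside $[-3,3]$ gives a field $F$ as in Definition 2.

For a small $c>0$, let $B_k=[\cos\theta_k-c,\cos\theta_k+c]$. Take as passes the traversals of the sector $|\arg z|\le3c$ that meet $[1-3c,1+3c]$. There are $N\asymp1/\gamma$ of them. On each, $x_k'=\sin\theta_k+O(c+\gamma)>0$, which gives (S1).

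The line $x_k=u$ is parametrized by $z=1+(u-\cos\theta_k+\mathrm i\tau)e^{\mathrm i\theta_k}$. Since $|\cos(\theta_k-\theta_l)|<1$, the other coordinates are interior for $|\tau|\le c'$, uniformly in $u\in B_k$. Successive passes cross this segment at spacings $\asymp\gamma$, with $x_k'=\sin\theta_k-\tau-\gamma u$. This gives (S2) with $L$ independent of $\gamma$.

The spiral does not meet itself, and both $(x_k,x_l)$ and $(x_k,x_k')$ determine $z$. Since $x_k'>0$ on the passes, (S3) holds with $K=N$. Finally, the perturbed solution converges to $x$ in $C^1$ as $\varepsilon\to0$, uniformly in $\omega$.

*Example 2.* Fix $k\in S$ and $u_0\in B_k$, and take the two support points. Both $x'$ and $x''$ are bounded. We can therefore choose $\tau,c>0$, a neighbourhood $V$ of $u_0$, and open balls $W_1,W_2$ around the two points, with the following properties. Whenever $(x_S,x_S')(t)\in W_1\cup W_2$, on the interval $[t-\tau,t+\tau]$ all speeds exceed $c$, the coordinates $l\ne k$ stay interior, and $x_k$ crosses all of $V$. Moreover, the values of $(x_k')^\nu$ on intervals arising from $W_1$ differ by at least $c$ from those arising from $W_2$.

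For each ball, take a maximal disjoint collection of such intervals in $[0,T]$. The ball has positive $\pi$-measure, so the collection has $\asymp T$ members. Cover each $B_k$ by finitely many sets $V$ and pool the collections. Then $N\asymp T$, and (S1) and (S2) hold with $L$ independent of $T$.

The pooled intervals have bounded overlap. A pass through a given point of one of the planes $(x_k,x_l)$ or $(x_k,x_k')$ spends time at least $c\delta$ within distance $\delta$ of that point. By weak convergence and a finite cover by discs, the total time spent within distance $\delta$ of any point is at most $T\{o(\delta)+o_T(1)\}$.

Let $T\to\infty$ and then $\delta\to0$. The largest number of passes through one point is $o(T)$. Since the map $v\mapsto v^\nu$ is at most two-to-one, (S3) holds for any given $K$ once $T$ is large. ∎
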